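# A short proof that two-variable logic with global and local Presburger quantification is decidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider guarded two-variable logic with linear inequalities between counts, where each inequality counts either neighbors of one element or elements of the whole structure, but never both. Benedikt, Lu, Perry and Tan proved that finite satisfiability for this logic is decidable. We give a short proof by induction. Either a linear relaxation of the problem has solutions in which every sort of vertex and edge is plentiful, and then edge swaps produce a model, or some sort is rare and can be eliminated by deleting boundedly many vertices. The only external result used is the effective semilinearity of Presburger-definable sets. The proof allows self-loops, and it also shows that the set of sizes of the finite models of a sentence is effectively semilinear. Like the original proof, it gives no elementary complexity bound.

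## 1 Introduction

No algorithm decides whether a first-order sentence has a finite model. For sentences with two variables there is one, even when quantifiers such as "at least seven" are allowed [9]. Comparing one count with another is more delicate. Percentage quantifiers already make two-variable logic undecidable [2], and so does mixing local and global counts in a description logic with inverse roles [1]. Decidability survives in the guarded logic $\mathsf{GP}^2$, whose inequalities count only neighbors of the current element [2, 12, 5].

Benedikt, Lu, Perry and Tan [4] added to $\mathsf{GP}^2$ separate inequalities between counts over the whole structure. They proved that the resulting logic $\mathsf{GandLP}^2$ has a decidable finite satisfiability problem, and applied this to graph neural networks with global readout. The obstacle is that a model cannot have two parallel edges. For $\mathsf{GP}^2$ one removes them by copying a structure and swapping edges between the copies [5], but copying violates global constraints. The proof in [4], the only earlier one we know, splits a model into a bounded *kernel* and a repeatable *village*. Both are multigraphs with auxiliary phantom vertices, and a further linear system describes the villages that fit a given kernel.

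Our contribution is a proof that needs no such decomposition. We work with a class of graph problems that is *closed under deleting a vertex*. The edges at the deleted vertex become labels on the other vertices, and its local constraint becomes a global one. Exceptional vertices can therefore be removed from the problem altogether, and we only ever construct a graph in the easy case where none are left. Two additions come at little cost. We allow self-loops, a case left unverified in [4]. We also prove that spectra are semilinear, which [4] announces for $\mathsf{GP}^2$ with the proof deferred.

Most of the ingredients come from earlier work. Splitting degree vectors into bases and periods, and overapproximating the totals by a Presburger formula, follow [4], which builds on [5]. Edge swapping is classical and is used in both papers. In the biregular graph method [10, 3], "big enough" instances are realized directly, and boundedly many exceptional vertices are encoded in a Presburger formula. Our deletion step is a form of that encoding. The recursion "either everything is unbounded, or fix a bounded quantity and repeat" appears in Kosaraju's reachability algorithm [11] and in the treatment of prequadratic inequalities in [8], and [4] applies it to period vectors. What we add is a formulation in which deletion returns an instance of the same problem, together with a rank that makes the recursion terminate.

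## 2 Two-variable logic with local and global counts, and the results

**Definition 1 (Linear and semilinear sets).** For a finite $Q\subseteq\mathbb N^k$, let $Q^*$ be the set of finite sums of elements of $Q$, with repetitions allowed and including $0$. A set $z_0+Q^*$ with $z_0\in\mathbb N^k$ is *linear*, and the elements of $Q$ are its *periods*. A finite union of linear sets is *semilinear*. A *Presburger formula* is a first-order formula over $(\mathbb N,+,<,0,1)$.

**Fact 2 (Ginsburg and Spanier [7]).** *From a Presburger formula one can compute finitely many linear sets whose union is the set that the formula defines.*

**The logic.** Vocabularies consist of unary and binary relation symbols. All structures are finite and nonempty.

**Definition 3 ($\mathsf{GandLP}^2$).** Formulas use the variables $x$ and $y$. They are built from relational atoms and equalities by Boolean connectives and by *counting formulas*
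$$\sum_t\lambda_t\cdot\#_y[\psi_t]\ \ge\ \delta\qquad(\lambda_t,\delta\in\mathbb Z),$$
where $\#_y[\psi]$ is the number of values of $y$ that satisfy $\psi$. A counting formula must be of one of two kinds.

- **(Local)** Every $\psi_t$ is of the form $\epsilon_t\wedge\varphi_t$, where the *guard* $\epsilon_t$ is an atom containing both $x$ and $y$.
- **(Global)** No $\psi_t$ has a free variable other than $y$.

The same rules apply with $x$ and $y$ exchanged.

This covers the syntax of [4]. The other comparison operators are Boolean combinations of $\ge$. Guarded and one-variable existential quantifiers say that a count is at least $1$, and universal quantifiers are their duals. In [4] a global formula carries a dummy free variable, which does not affect its truth.

**Theorem 4 (Decidability).** *Finite satisfiability of $\mathsf{GandLP}^2$ is decidable, both over structures without self-loops and over arbitrary finite structures.*

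The first case is the main theorem of [4]. It reduces to the second by conjoining $\forall x\,\neg R(x,x)$ for each binary symbol $R$. After that, a formula $\varphi$ with free variables can be replaced by $\exists x\exists y\,(S(x,y)\wedge\varphi)$ with $S$ fresh. From now on we therefore consider sentences, and allow self-loops in structures.

**Theorem 5 (Spectra).** *The set of sizes of the finite models of a $\mathsf{GandLP}^2$ sentence is semilinear, and a representation of it can be computed.*

## 3 High-level outline of the proof

We first restate satisfiability as a question about graphs.

**Definition 6 (Graph, port, degree vector).** Let $C$ and $L$ be finite sets. A *graph* has a finite, possibly empty, set of vertices with *labels* in $L$, and directed edges with *colors* in $C$. It has no loops, and at most one edge joins any two vertices, counting all colors and both directions. Without these two restrictions it is a *multigraph*.

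The set of *ports* is $C^\pm=\{c^+,c^-:c\in C\}$. The *degree vector* $d(v)\in\mathbb N^{C^\pm}$ of a vertex $v$ has as its $c^+$-entry the number of $c$-edges leaving $v$, and as its $c^-$-entry the number entering $v$.

**Definition 7 (Degree system, solution).** A *degree system* $\mathcal D$ consists of finite sets $C$ and $L$ together with:

- for each $\ell\in L$, a *local constraint* $A_\ell\, d\ge b_\ell$ on vectors $d\in\mathbb N^{C^\pm}$, given by an integer matrix $A_\ell$ and an integer vector $b_\ell$;
- a *global constraint*, which is a Presburger formula $\Gamma$ with free variables $(n_\ell)_{\ell\in L}$.

A *solution* is a graph in which the degree vector of each vertex satisfies the local constraint of its label, and $\Gamma$ holds when $n_\ell$ is the number of vertices labeled $\ell$. Its *size* is its number of vertices.

**Proposition 8 (Translation).** *From a $\mathsf{GandLP}^2$ sentence $\Phi$ one can compute a degree system whose solutions have exactly the same sizes as the finite models of $\Phi$.*

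The translation is the usual one by types, and is given in full in Appendix A. The induction will use the following measure.

**Definition 9 (Sort, rank).** The *sort* of an edge is its color. The *sort* of a vertex with label $\ell$ is the matrix $A_\ell$. The sorts of $\mathcal D$ are its colors and the distinct matrices among the $A_\ell$, and the *rank* of $\mathcal D$ is its number of sorts.

Labels that differ only in the vector $b_\ell$ have the same sort. This matters because deleting a vertex will multiply the labels, but will change only these vectors and $\Gamma$.

**The two cases.** We compute a semilinear set that overapproximates the statistics of solutions, ignoring the ban on loops and parallel edges (Section 4.1). If one of its linear components makes all sorts grow together, then there is a solution (Section 4.2). Otherwise every solution has a sort that occurs at most $k$ times, for a computable $k$. Deleting at most $k$ vertices removes that sort and leaves a system of smaller rank (Section 4.3).

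**Example 10.** Take one color, and ask for exactly one red vertex and at least one blue vertex. The red vertex may send no edges. Each blue vertex must send at least two and receive none. Arbitrarily large multigraphs meet these constraints, but no graph does. The red sort occurs only once, so we delete the red vertex. Each blue vertex loses at most one edge and must still send another, which nobody may receive. Counting edge ends now refutes the system.

## 4 Proof of Theorem 4

### 4.1 Overapproximating the solutions

We begin with a standard fact about linear inequalities (see [13, 6]). We need the periods to be independent of the right-hand side.

**Lemma 11 (Bases and periods).** *From an integer matrix $A$ one can compute a finite set $P_A$, and from $A$ and $b$ a finite set $B$, such that the non-negative integer solutions of $Ad\ge b$ form the set $B+P_A^*$.*

*Proof.* Let $S_b$ be the set of pairs $(d,w)$ of non-negative integer vectors with $Ad-w=b$. In the componentwise order, let $M_b$ be the set of minimal elements of $S_b$, and $M$ the set of minimal elements of $S_0\setminus\{0\}$. Subtracting an element of $S_b$ from a larger one gives an element of $S_0$. Hence $S_b=M_b+S_0$ and, by repeated subtraction, $S_0=M^*$.

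Both $M_b$ and $M$ are Presburger-definable antichains. A linear subset of an antichain is a single point, so these sets are finite and Fact 2 lists them. Let $B$ and $P_A$ be their projections to $d$. ∎

Fix a degree system $\mathcal D$. Write the set of degree vectors allowed for label $\ell$ as $B_\ell+P_{A_\ell}^*$, and call the elements of $B_\ell$ *bases*.

**Definition 12 (Tally, overapproximation $Z$).** Consider vectors $z$ of non-negative integers with an entry $z(\ell,\beta)$ for each label $\ell$ and $\beta\in B_\ell$, and an entry $z(A,p)$ for each matrix $A$ of $\mathcal D$ and $p\in P_A$.

Given a solution, write each degree vector as a base plus a sum of periods. Let $z(\ell,\beta)$ count the vertices with label $\ell$ and base $\beta$, and let $z(A,p)$ count all uses of $p$ at vertices of sort $A$. Any $z$ obtained in this way is a *tally* of the solution.

For arbitrary $z$, labels $\ell$, matrices $A$ and colors $c$, define the linear maps
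$$n_\ell(z)=\sum_{\beta}z(\ell,\beta),\qquad D(z)=\sum_{\ell,\beta}z(\ell,\beta)\,\beta+\sum_{A,p}z(A,p)\,p,$$
$$\#_A(z)=\sum_{\ell:\,A_\ell=A}n_\ell(z),\qquad \#_c(z)=D(z)(c^+).$$
Let $Z$ be the set of all $z$ such that $(n_\ell(z))_{\ell\in L}$ satisfies $\Gamma$ and $D(z)(c^+)=D(z)(c^-)$ for every color $c$.

If $z$ is a tally of a solution, then $n_\ell(z)$ counts the vertices labeled $\ell$, and $D(z)$ is the sum of all degree vectors. So $z\in Z$, and $\#_s(z)$ is the number of vertices or edges of sort $s$. The set $Z$ is Presburger-definable, so Fact 2 writes it as a finite union of linear sets.

**Definition 13 (Wide, narrow).** A linear set $z_0+Q^*\subseteq Z$ is *wide* if for every sort $s$ there is $q\in Q$ with $\#_s(q)>0$. Otherwise it is *narrow*. In that case there is a sort $s$ such that $\#_s$ has the constant value $\#_s(z_0)$ on the set.

### 4.2 From a wide linear set to a solution

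Write $\|d\|$ for the sum of the entries of a non-negative vector $d$.

**Lemma 14 (Swapping).** *Let $V$ be a finite set, and for $v\in V$ let $d_v\in\mathbb N^{C^\pm}$ satisfy $\|d_v\|\le\Delta$. Suppose that for every color $c$,*
$$\sum_v d_v(c^+)=\sum_v d_v(c^-)>2\Delta^2 .$$
*Then some graph on $V$ has $d(v)=d_v$ for all $v$.*

*Proof.* Pairing the outgoing with the incoming edge ends of each color gives a multigraph with these degree vectors. Among all such multigraphs choose one with the most *adjacent pairs*, meaning two-element sets of vertices joined by at least one edge.

Suppose that an edge $u\to v$ is a loop, or shares both endpoints with another edge. Let $W$ be the set of vertices joined by an edge to $u$ or to $v$. Then $u,v\in W$ and $|W|\le2\Delta$, so at most $2\Delta^2$ edges touch $W$. Hence some edge $u'\to v'$ of the same color has neither endpoint in $W$. Replace these two edges by $u\to v'$ and $u'\to v$, in the same color. No degree vector changes.

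Removing $u\to v$ destroys no adjacent pair, and both $\{u,v'\}$ and $\{u',v\}$ are new adjacent pairs. If $u'\ne v'$, these two pairs are distinct, and removing $u'\to v'$ destroys at most one pair. If $u'=v'$, removing it destroys none. In both cases the number of adjacent pairs grows, a contradiction. ∎

**Lemma 15 (Pumping).** *Let $z_0+Q^*\subseteq Z$ be wide, and let $h=\sum_{q\in Q}q$. One can compute $N_0$ such that $z_0+Nh$ is a tally of a solution for every $N\ge N_0$.*

*Proof.* Let $K=\|z_0+h\|$, and let $\mu$ bound $\|\cdot\|$ on all the sets $B_\ell$ and $P_A$. Put $\Delta=(K+1)\mu$ and $N_0=2\Delta^2+1$. For $N\ge N_0$, the vector $z=z_0+Nh$ lies in $Z$ and has $\|z\|\le KN$. By wideness, $\#_s(z)\ge N$ for every sort $s$.

Create $z(\ell,\beta)$ vertices with label $\ell$ and base $\beta$, for all $\ell$ and $\beta$. For each matrix $A$, distribute $z(A,p)$ copies of each $p\in P_A$ among the vertices of sort $A$. There are at most $KN$ copies in all and at least $N$ such vertices, so we can give at most $K$ to each vertex.

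Let $d_v$ be the base of $v$ plus the periods it received. Then $d_v$ satisfies the local constraint of the label of $v$, and $\|d_v\|\le\Delta$. Moreover $\sum_v d_v=D(z)$, whose $c^+$- and $c^-$-entries both equal $\#_c(z)\ge N>2\Delta^2$. Lemma 14 provides a graph with these degree vectors. It satisfies $\Gamma$ because $z\in Z$. ∎

### 4.3 From a rare sort to a system of smaller rank

The next lemma is the central step.

**Lemma 16 (Deleting a vertex).** *From $\mathcal D$ one can compute a degree system $\mathcal D'$ with the same sorts, such that:*

1. *If $G$ is a solution of $\mathcal D$ and $u$ is a vertex of $G$, then $G-u$ can be relabeled, without changing the sort of any vertex, to become a solution of $\mathcal D'$.*
2. *If $\mathcal D'$ has a solution of size $n$, then $\mathcal D$ has one of size $n+1$.*

*Proof.* Let $E$ consist of the zero vector and the unit vectors of $\mathbb N^{C^\pm}$. For $e\in E$, let $\bar e$ be $e$ with its $c^+$- and $c^-$-entries exchanged for every $c$.

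In a graph $G$ with a vertex $u$, each other vertex $v$ has at most one edge to or from $u$. Let $e_v\in E$ be the contribution of that edge to the degree vector of $v$, with $e_v=0$ if there is none. Then
$$d_G(v)=d_{G-u}(v)+e_v,\qquad d_G(u)=\sum_{v\ne u}\bar e_v.\tag{1}$$

The system $\mathcal D'$ has the colors of $\mathcal D$ and the label set $L\times E$. The local constraint of $(\ell,e)$ is
$$A_\ell\, d\ \ge\ b_\ell-A_\ell\, e,$$
so the sorts are unchanged. The global constraint is
$$\bigvee_{m\in L}\Bigg(A_m\sum_{\ell,e}n_{\ell,e}\,\bar e\ \ge\ b_m\quad\wedge\quad\Gamma\Big(\big(\textstyle\sum_e n_{\ell,e}+[\ell=m]\big)_{\ell\in L}\Big)\Bigg),$$
where $[\ell=m]$ is $1$ if $\ell=m$ and $0$ otherwise.

For the first item, change the label of each $v\ne u$ from $\ell$ to $(\ell,e_v)$. By (1), the local constraints of $\mathcal D'$ hold, and so does the disjunct in which $m$ is the label of $u$.

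For the second, take a solution of $\mathcal D'$ and an $m$ whose disjunct holds. Add a vertex $u$ labeled $m$. For each vertex $v$ labeled $(\ell,e)$, restore the label $\ell$, and if $e\ne0$ add the one edge between $v$ and $u$ that $e$ describes. No loops or parallel edges arise. By (1), the result is a solution of $\mathcal D$. ∎

**Lemma 17 (Eliminating a sort).** *For each sort $s$ of $\mathcal D$ and each $j\in\mathbb N$ one can compute a degree system $\mathcal D_{s,j}$ of smaller rank than $\mathcal D$, such that:*

1. *If $\mathcal D$ has a solution of size $n$ in which $s$ occurs $k$ times, then for some $j\le k$ the system $\mathcal D_{s,j}$ has a solution of size $n-j$.*
2. *If $\mathcal D_{s,j}$ has a solution of size $n$, then $\mathcal D$ has one of size $n+j$.*

*Proof.* Apply Lemma 16 $j$ times, obtaining a system $\mathcal D^{(j)}$ with the same sorts as $\mathcal D$. If $s$ is a matrix, discard the labels with that matrix and substitute $0$ for their variables in the global constraint. If $s$ is a color, discard it, along with its two columns in every matrix. Equal matrices remain equal, so in both cases the rank drops. Call the result $\mathcal D_{s,j}$. Its solutions are exactly the solutions of $\mathcal D^{(j)}$ in which $s$ does not occur.

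The second item now follows from Lemma 16(2). For the first, use Lemma 16(1) to delete, one at a time, the vertices of sort $s$ or the sources of the edges of sort $s$. There are $j\le k$ of these, and afterwards $s$ no longer occurs. ∎

### 4.4 Putting it together

*Proof of Theorem 4.* By Proposition 8 it suffices to decide whether a degree system $\mathcal D$ has a solution. We proceed by recursion on the rank.

1. Compute a representation $Z=\bigcup_i(z_i+Q_i^*)$.
2. If one of these linear sets is wide, answer yes.
3. Otherwise choose for each $i$ a sort $s_i$ such that $\#_{s_i}$ has a constant value $k_i$ on $z_i+Q_i^*$. Answer yes exactly when $\mathcal D_{s_i,j}$ has a solution for some $i$ and some $j\le k_i$. In particular, answer no if $Z$ is empty.

A positive answer is correct by Lemma 15 in Step 2, and by Lemma 17(2) in Step 3. Conversely, suppose that $\mathcal D$ has a solution and that Step 3 is reached. A tally of this solution lies in some $z_i+Q_i^*$, so the sort $s_i$ occurs $k_i$ times in it. By Lemma 17(1) the answer is yes.

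Each call makes finitely many recursive calls, all of smaller rank. At rank $0$ every linear set is wide, so there are none. The procedure therefore terminates. ∎

### 4.5 The same induction computes spectra

*Proof of Theorem 5.* By Proposition 8 it suffices to compute the set $\mathrm{Sp}(\mathcal D)$ of sizes of solutions of a degree system. We use induction on the rank. If $L$ is empty, only the empty graph needs testing, so assume it is not. For each linear set $z_i+Q_i^*$ in the representation of $Z$, we compute a semilinear subset of $\mathrm{Sp}(\mathcal D)$ containing the size of every solution with a tally in that set. The union of these subsets is $\mathrm{Sp}(\mathcal D)$.

If the set is narrow, with $s_i$ and $k_i$ as above, take $\bigcup_{j\le k_i}\big(j+\mathrm{Sp}(\mathcal D_{s_i,j})\big)$. This works by Lemma 17 and the induction hypothesis.

If it is wide, put $n(z)=\sum_\ell n_\ell(z)$, $h=\sum_{q\in Q_i}q$ and $H=n(h)\ge1$. Given $z=z_i+\sum_q a_q q$, write $a_q=r_q+Hm_q$ with $0\le r_q<H$. Then
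$$n(z)=n(w+Nh),\qquad\text{where}\quad w=z_i+\sum_q r_q\,q,\quad N=\sum_q m_q\,n(q).$$
There are finitely many possible $w$, and each $w+Q_i^*$ is a wide subset of $Z$. By Lemma 15, $n(w)+NH\in\mathrm{Sp}(\mathcal D)$ for all $N$ beyond a computable threshold. Take these arithmetic progressions, and add those of the finitely many earlier terms $n(w)+NH$ for which exhaustive search finds a solution. ∎

## 5 Discussion

We have reproved the decidability theorem of [4] using one construction, Lemma 15, and one reduction, Lemma 16. The reduction shows where the separation of local and global counts is used. It ensures that the degrees allowed at a vertex depend only on its label. Deletion preserves this property, since the constraint of the deleted vertex mentions only label counts and can be moved into $\Gamma$.

The consequences for graph neural networks drawn in [4] use only the statement of the theorem, so they follow from this proof as well. We have not revisited the separate complexity result of [4] for the outgoing-only fragment.

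Our recursion can be exponentially deep in the size of the sentence, and deleting $j$ vertices multiplies the number of labels by $(2|C|+1)^j$. We therefore obtain no elementary bound, and the exact complexity of the problem remains open.

## References

[1] F. Baader, B. Bednarczyk, S. Rudolph. Satisfiability and query answering in description logics with global and local cardinality constraints. ECAI 2020. arXiv:2002.06072.

[2] B. Bednarczyk, M. Orłowska, A. Pacanowska, T. Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. FSTTCS 2021. arXiv:2106.15250.

[3] M. Benedikt, E. V. Kostylev, T. Tan. Two variable logic with ultimately periodic counting. ICALP 2020. arXiv:2006.01193.

[4] M. Benedikt, C.-H. Lu, A. Perry, T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108, 2026.

[5] M. Benedikt, C.-H. Lu, T. Tan. Analysis of logics with arithmetic. arXiv:2508.03574, 2025.

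[6] D. Chistikov, C. Haase. The taming of the semi-linear set. ICALP 2016.

[7] S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics* 16(2):285–296, 1966.

[8] R. Givan, D. McAllester, C. Witty, D. Kozen. Tarskian set constraints. *Information and Computation* 174(2), 2002.

[9] E. Grädel, M. Otto, E. Rosen. Two-variable logic with counting is decidable. LICS 1997.

[10] E. Kopczyński, T. Tan. Regular graphs and the spectra of two-variable logic with counting. *SIAM Journal on Computing* 44(3), 2015. arXiv:1304.0829.

[11] S. R. Kosaraju. Decidability of reachability in vector addition systems. STOC 1982.

[12] C.-H. Lu, T. Tan. On two-variable guarded fragment logic with expressive local Presburger constraints. *Logical Methods in Computer Science*, 2024. arXiv:2206.13731.

[13] L. Pottier. Minimal solutions of linear Diophantine systems: bounds and algorithms. RTA 1991.

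## A Proof of Proposition 8: from sentences to degree systems

**Types.** The *mirror* of a formula is obtained by exchanging $x$ and $y$ throughout. Let $F$ consist of the subformulas of $\Phi$ and their mirrors. The *basic* formulas are the atoms $U(x)$ and $R(x,x)$ over the symbols of $\Phi$, together with the counting formulas in $F$ that count values of $y$. None has a free variable other than $x$. Every $\psi\in F$ is a Boolean combination of basic formulas, their mirrors, atoms $R(x,y)$ and $R(y,x)$, and equalities.

A *1-type* $\pi$ is a truth assignment to the basic formulas. A *2-type* $\eta$ is a truth assignment to the atoms $R(x,y)$ and $R(y,x)$. It is *null* if it makes them all false, and $\tilde\eta$ denotes its mirror. For $\psi\in F$ we evaluate the Boolean combination in two ways, with values in $\{0,1\}$.

- $\psi[\pi,\eta,\pi']$ is its value for distinct $x$ and $y$. Basic formulas are read from $\pi$, their mirrors from $\pi'$, and the atoms $R(x,y)$, $R(y,x)$ from $\eta$.
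- $\psi[\pi]$ is its value for $x=y$. Basic formulas and their mirrors are read from $\pi$, and both $R(x,y)$ and $R(y,x)$ are read as $R(x,x)$.

**The system.** The labels are the 1-types. The colors are the triples $c=(\pi,\eta,\pi')$ with $\eta$ non-null. Each port describes an edge as seen from one end: put $\tau(c^+)=(\pi,\eta,\pi')$ and $\tau(c^-)=(\pi',\tilde\eta,\pi)$.

The local constraint of $\pi$ consists of the following linear inequalities.

- **(L1)** $d(p)\le0$ for each port $p$ such that $\tau(p)$ does not begin with $\pi$.
- **(L2)** For each basic local formula $\theta$, say $\sum_t\lambda_t\cdot\#_y[\psi_t]\ge\delta$, the quantity
$$\sum_t\lambda_t\Big(\psi_t[\pi]+\sum_{p\in C^\pm}\psi_t[\tau(p)]\,d(p)\Big)$$
is at least $\delta$ if $\pi$ makes $\theta$ true, and at most $\delta-1$ otherwise.

The global constraint is the conjunction of the following.

- **(G1)** For each basic global formula $\theta$, say $\sum_t\lambda_t\cdot\#_y[\psi_t]\ge\delta$, and each $\pi$: if $n_\pi>0$, then the quantity
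$$\sum_t\lambda_t\sum_{\pi'}\psi_t[\pi']\,n_{\pi'}$$
is at least $\delta$ if $\pi$ makes $\theta$ true, and at most $\delta-1$ otherwise.
- **(G2)** $\sum_\pi\Phi[\pi]\,n_\pi\ge1$.

**Correctness.** A nonempty graph satisfying (L1) *describes* a structure on its vertices. The atoms $U(v)$ and $R(v,v)$ are read from the label of $v$. An edge $u\to v$ of color $(\pi,\eta,\pi')$ gives $(u,v)$ the 2-type $\eta$, and non-adjacent pairs get the null 2-type. By (L1), the labels of $u$ and $v$ on such an edge are $\pi$ and $\pi'$.

Call a basic formula *accurate* if, at every vertex, its truth value in this structure is the one given by the label. Basic atoms are accurate by construction. Let $\theta$ be a basic counting formula, and suppose that all basic formulas of smaller counting depth are accurate. Then the values $\psi_t[\cdot]$ are the actual truth values of its subformulas $\psi_t$.

If $\theta$ is local, the quantity in (L2) at a vertex $v$ is the value of the left-hand side of $\theta$ at $v$. Indeed, $\psi_t[\pi]$ accounts for $y=v$, the sum over ports accounts for the neighbors of $v$, and every other element falsifies the guard. If $\theta$ is global, the quantity in (G1) is likewise the value of its left-hand side. In both cases, $\theta$ is accurate exactly when the graph satisfies the constraints written for $\theta$.

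By induction on counting depth, the graph satisfies (L2) and (G1) exactly when all basic formulas are accurate. In that case (G2) says that $\Phi$ holds. Since (G2) also excludes the empty graph, every solution describes a model of $\Phi$ of the same size.

Conversely, take a finite model of $\Phi$ and label each element with its actual 1-type. For each unordered pair of distinct elements with non-null 2-type, choose an order $(u,v)$. Add one edge $u\to v$, colored by the 1-type of $u$, the 2-type of $(u,v)$ and the 1-type of $v$. This graph satisfies (L1), describes the given model, and makes all basic formulas accurate. It is therefore a solution of the same size. ∎
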